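\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,total={6in,9.1in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\T}{\mathbb{T}^n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}

\title[Unique Identifiability for Mean Field Games]{A Short Proof of Unique Identifiability\\ for Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The agents of a mean field game respond to a running cost and a terminal cost, while an observer may see only the total cost. Liu, Mou and Zhang proved that the total cost, as a function of the initial density, determines both costs when they are local, analytic and independent of time. We give a short proof of this theorem that needs neither higher-order linearization nor induction. The equilibrium of one game is inserted into the equations of the other, which gives a single integral identity. A translation in time then separates the two costs. The proof uses only nonnegative densities, and only one number from each experiment, namely the total cost integrated over the population. It also recovers both costs at once for general Lagrangians.
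\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) go back to Huang--Malham\'e--Caines \cite{HMC} and Lasry--Lions \cite{LL}. They describe Nash equilibria among a continuum of identical agents; see \cite{CD} for a general account. In the model considered here, each agent controls the drift of a diffusion on the torus $\T=\mathbb R^n/\mathbb Z^n$ up to a time $T>0$. The agent pays for the drift through a Lagrangian, and also pays a running cost $F$ and a terminal cost $G$ that depend on the local density of the population. At equilibrium, the value function $u$ and the density $m$ satisfy
\begin{equation}\label{mfg}
\begin{cases}
-\p_tu-\Delta u+H(x,\nabla u)=F(x,t,m) & \text{in }\T\times(0,T),\\
\p_tm-\Delta m-\dv\big(m\,\nabla_pH(x,\nabla u)\big)=0 & \text{in }\T\times(0,T),\\
u(x,T)=G(x,m(x,T)),\quad m(x,0)=m_0(x) & \text{in }\T,
\end{cases}
\end{equation}
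where $H(x,p)$ is the Hamiltonian. The kinetic energy corresponds to $H=\frac12|p|^2$. The inverse problem is to find $F$ and $G$ from the total cost
\begin{equation}\label{M}
\mathcal M_{F,G}(m_0)=u(\cdot,0).
\end{equation}

Early work on inverse problems for MFGs was numerical \cite{DLOY,CFLNO}. Liu, Mou and Zhang \cite{LMZ} introduced the map \eqref{M} and studied costs that are analytic in the density and vanish at density zero. Their main theorem says that, for $H=\frac12|p|^2$, this map determines $F$ and $G$ together when $F$ is independent of time. They also recover $G$ when $F$ is known and may depend on time. For general $H$, they recover either cost when the other is known.

The proof in \cite{LMZ} is by higher-order linearization. One shows that the solution depends holomorphically on $m_0$, takes $m_0=\eps_1f_1+\dots+\eps_Nf_N$, and derives a coupled system for the mixed derivatives of each order $N$. The Taylor coefficients of the costs are then identified by induction. At each order, complex exponential solutions, shifted by constants, lead to a $2\times2$ linear system for every Fourier mode. Ren--Soedjak--Wang \cite{RSW} write out this induction for several populations. Liu--Zhang \cite{LZ} develop a variant of the method that respects the constraints on the density. Further developments are described in the monograph \cite{LLZ} and the survey \cite{Ren}.

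The proof given here has two steps. Suppose that two pairs of costs are different but give the same data, and let $a(x)z^k$ and $b(x)z^k$ be the terms of $F_1-F_2$ and $G_1-G_2$ at the lowest order where one of them is nonzero. For $m_0=\eps f$, the equilibrium of the second game solves the equations of the first up to an explicit error of size $\eps^k$. Whatever $k$ is, the effect of this error is governed by the \emph{first} derivative of the system at zero. This gives
\begin{equation}\label{intro}
\int_0^T\!\!\int_{\T}a\,h^{k+1}\,dx\,dt+\int_{\T}b\,h(T)^{k+1}\,dx=0,
\qquad h(t)=e^{t\Delta}f,\quad f\geq0.
\end{equation}
The second step is to notice that the time translates of $h$ also satisfy \eqref{intro}. Differentiating the translation expresses $\int af^{k+1}$ through $h$ and $\p_th$ at time $T$. These remain bounded when a unit mass $f$ concentrates at a point, which forces $a=0$. Analyticity in time then gives $b=0$.

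The only results quoted in the proof of the main theorem are the linear Schauder theorem and the $C^1$ inverse function theorem. The argument also yields more at no extra cost. It uses only the number $\int u(x,0)m_0(x)\,dx$ from each experiment. Since it relies only on qualitative properties of the heat flow, it determines $F$ and $G$ simultaneously for general $H$ as well.

Several ingredients are borrowed. The construction of small solutions is essentially that of \cite{LMZ}; compare \cite{LLLS}. Testing against a heat solution also comes from \cite{LMZ}, and \eqref{intro} is the diagonal case of the multilinear identities obtained by induction in \cite{LMZ,RSW}. The scalar measurement above is one of two used by Ren--Soedjak--Wang--Zhai \cite{RSWZ} to recover a running cost that is independent of $x$. Small-amplitude asymptotics and concentrated data are familiar in nonlinear inverse scattering (see \cite{KMV} and its references), and analyticity in time is a common tool in parabolic inverse problems (see, e.g., \cite{IY}). The contribution of this paper is the direct derivation of \eqref{intro} and the translation argument, which shows that this diagonal identity is enough.

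Section~\ref{s:main} states the results for the kinetic energy, and Section~\ref{s:wp} constructs the small solutions. The two steps are carried out in Section~\ref{s:proof}. General Lagrangians are treated in Section~\ref{s:gen}.

\section{Preliminaries and Statement of Main Results}\label{s:main}

\subsection{Notation and basic setting}
Until Section~\ref{s:gen} we take $H=\frac12|p|^2$. Fix $n\geq1$ and $\alpha\in(0,1)$, put $Q=\T\times[0,T]$, and consider the real H\"older spaces
\[
E=C^{2+\alpha}(\T),\qquad X=C^{2+\alpha,1+\frac\alpha2}(Q),\qquad Y=C^{\alpha,\frac\alpha2}(Q).
\]
Each is a Banach algebra under an equivalent norm. We write $E_+=\{f\in E:f\geq0\}$. We abbreviate $v(\cdot,t)$ to $v(t)$ and $F(x,t,m(x,t))$ to $F(m)$, and similarly for $G$. An integral with no stated domain is taken over $\T$ with respect to $x$.

The admissible costs are those of \cite{LMZ}.

\begin{defi}
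The class $\mathcal A$ consists of the series
\[
U(x,t,z)=\sum_{l=1}^\infty U^{(l)}(x,t)\frac{z^l}{l!},\qquad U^{(l)}\in X,
\]
that are entire in $z$ with values in the complexification of $X$. The class $\mathcal B\subset\mathcal A$ consists of those that are independent of $t$, so that $U^{(l)}\in E$.
\end{defi}

\subsection{Inverse problems}
For $F\in\mathcal A$, $G\in\mathcal B$ and $m_0$ small in $E$, the system \eqref{mfg} has a unique small solution $(u,m)\in X^2$; see Proposition~\ref{p:wp}. As in \cite{LMZ}, this solution defines $\mathcal M_{F,G}(m_0)$, and the initial densities are nonnegative with any mass in $[0,1]$. We need only those in
\[
\mathcal D_\delta=\Big\{m_0\in E_+:\ \int m_0\leq1,\ \|m_0\|_E<\delta\Big\},
\]
where $\delta>0$ is any number small enough for the measurements to be defined. The following statement combines Theorems~2.2 and~2.1 of \cite{LMZ}.

\begin{thm}[Liu--Mou--Zhang]\label{t:lmz}
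Let $G_1,G_2\in\mathcal B$, and suppose that either $F_1,F_2\in\mathcal B$ or $F_1=F_2\in\mathcal A$. If $\mathcal M_{F_1,G_1}=\mathcal M_{F_2,G_2}$ on $\mathcal D_\delta$, then $F_1=F_2$ and $G_1=G_2$.
\end{thm}

We prove it in a stronger form, which involves only the scalar measurement
\[
\mathcal W_{F,G}(m_0)=\int \mathcal M_{F,G}(m_0)\,m_0 .
\]

\begin{thm}\label{t:main}
Let $F_1,F_2\in\mathcal A$ and $G_1,G_2\in\mathcal B$, with $F_1-F_2$ independent of $t$. If $\mathcal W_{F_1,G_1}=\mathcal W_{F_2,G_2}$ on $\mathcal D_\delta$, then
\[
F_1=F_2\ \text{ in }Q\times\mathbb R,\qquad G_1=G_2\ \text{ in }\T\times\mathbb R.
\]
\end{thm}

\begin{rmk}
As pointed out in \cite[Section~4]{LMZ}, the vanishing of the costs at $z=0$ cannot simply be dropped. For instance, replacing $(F,G)$ by $(F+c,G-cT)$ changes $(u,m)$ to $(u-ct,m)$ and leaves $u(0)$ unchanged.
\end{rmk}

\section{Well-posedness of the forward problem}\label{s:wp}

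We quote the linear Schauder theorem. It is \cite[Chapter~IV, Theorem~5.1]{LSU} applied to periodic data, for which the solution is periodic by uniqueness.

\begin{lem}\label{l:sch}
For $B\in Y^n$ and $c\in Y$, the map
\[
v\mapsto\big(\p_tv-\Delta v+B\cdot\nabla v+cv,\ v(0)\big)
\]
is an isomorphism from $X$ onto $Y\times E$. By time reversal, the same holds with $-\p_tv$ and $v(T)$ in place of $\p_tv$ and $v(0)$.
\end{lem}

Given $F\in\mathcal A$ and $G\in\mathcal B$, define $\Phi:X^2\to(Y\times E)^2$ by
\begin{equation}\label{Phi}
\begin{split}
\Phi(u,m)=\big(&-\p_tu-\Delta u+\tfrac12|\nabla u|^2-F(m),\ \ u(T)-G(m(T)),\\
&\ \ \p_tm-\Delta m-\dv(m\nabla u),\ \ m(0)\big).
\end{split}
\end{equation}
Then $\Phi(0)=0$, and \eqref{mfg} reads $\Phi(u,m)=(0,0,0,m_0)$.

\begin{prop}\label{p:wp}
The map $\Phi$ restricts to a $C^1$ diffeomorphism between neighborhoods of $0$. Its local inverse $\Psi$ satisfies
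\begin{equation}\label{strict}
\Psi(y)-\Psi(\tilde y)=\Phi'(0)^{-1}(y-\tilde y)+o(\|y-\tilde y\|)\qquad\text{as }y,\tilde y\to0.
\end{equation}
In particular, for small $m_0\in E$, the pair $\Psi(0,0,0,m_0)$ is the unique solution of \eqref{mfg} near $0$ in $X^2$, and its norm is $O(\|m_0\|_E)$.
\end{prop}

\begin{proof}
The substitutions $m\mapsto F(m)$ and $g\mapsto G(g)$ are power series with infinite radius of convergence in the Banach algebras $Y$ and $E$. All other terms of \eqref{Phi} come from bounded linear or bilinear maps. Hence $\Phi$ is $C^1$, and
\begin{equation}\label{dPhi}
\Phi'(0)(v,\mu)=\big(-\p_tv-\Delta v-F^{(1)}\mu,\ \ v(T)-G^{(1)}\mu(T),\ \ \p_t\mu-\Delta\mu,\ \ \mu(0)\big).
\end{equation}
This is an isomorphism by Lemma~\ref{l:sch}: solve for $\mu$ from the last two components, and then for $v$ from the first two. The inverse function theorem provides $\Psi$. Since $\Psi'$ is continuous and $\Psi'(0)=\Phi'(0)^{-1}$, the mean value inequality gives \eqref{strict}.
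\end{proof}

\section{Proofs of Theorems \ref{t:lmz} and \ref{t:main}}\label{s:proof}

For $f\in E_+$, let $h$ denote the solution of $\p_th=\Delta h$ on $\T\times[0,\infty)$ with $h(0)=f$. We use three properties of this flow.
\begin{enumerate}
\item[(P1)] For every $s\geq0$ we have $h(s)\in E_+$, and the solution starting from $h(s)$ is $h(s+\cdot)$.
\item[(P2)] $\|h(T)\|_{L^\infty}+\|\p_th(T)\|_{L^\infty}\leq C\int f$, with $C$ independent of $f$.
\item[(P3)] The map $t\mapsto h(t)\in C(\T)$ is real analytic on $(0,\infty)$.
\end{enumerate}
The first follows from uniqueness and the positivity of the heat kernel. The other two can be read off from
\[
h(x,t)=\sum_{\xi\in\mathbb Z^n}\hat f(\xi)\,e^{2\pi i\xi\cdot x-4\pi^2|\xi|^2t},\qquad |\hat f(\xi)|\leq\int f,
\]
since the series converges in $C(\T)$, locally uniformly for complex $t$ with $\operatorname{Re}t>0$.

\subsection{Comparison of two games}
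We write $\Phi_j$, $\Psi_j$ and $\mathcal W_j$ for the maps associated with $(F_j,G_j)\in\mathcal A\times\mathcal B$, $j=1,2$.

\begin{lem}\label{l:compare}
Suppose that for some integer $k\geq1$ and some $a,b\in E$ we have, as power series in $z$,
\begin{equation}\label{lead}
F_1-F_2=a(x)z^k+O(z^{k+1}),\qquad G_1-G_2=b(x)z^k+O(z^{k+1}).
\end{equation}
Then, for each fixed $f\in E_+$,
\begin{equation}\label{limit}
\lim_{\eps\downarrow0}\frac{\mathcal W_1(\eps f)-\mathcal W_2(\eps f)}{\eps^{k+1}}
=\int_0^T\!\!\int a\,h(t)^{k+1}\,dt+\int b\,h(T)^{k+1}.
\end{equation}
\end{lem}

\begin{proof}
Let $y=(0,0,0,\eps f)$ and $(u_j,m_j)=\Psi_j(y)$. By \eqref{strict} with $\tilde y=0$ and by \eqref{dPhi}, we have $(u_2,m_2)\to0$ and $m_2=\eps h+o(\eps)$ in $X$.

Now insert the second solution into the first system: put $\tilde y=\Phi_1(u_2,m_2)$. Then $\tilde y\to0$, and $(u_2,m_2)=\Psi_1(\tilde y)$ for small $\eps$. Since $y=\Phi_2(u_2,m_2)$, everything except the costs cancels in $y-\tilde y$. Thus, in $(Y\times E)^2$,
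\begin{align*}
y-\tilde y&=\big((F_1-F_2)(m_2),\ (G_1-G_2)(m_2(T)),\ 0,\ 0\big)\\
&=\eps^k\big(ah^k,\ b\,h(T)^k,\ 0,\ 0\big)+o(\eps^k).
\end{align*}
Applying \eqref{strict} to $\Psi_1$, we obtain
\[
\eps^{-k}(u_1-u_2,\ m_1-m_2)\longrightarrow(v,\mu):=\Phi_1'(0)^{-1}\big(ah^k,\ b\,h(T)^k,\ 0,\ 0\big)\quad\text{in }X^2.
\]
In particular, the left side of \eqref{limit} equals $\int v(0)f$. The last two components of \eqref{dPhi} give $\mu=0$, and then the first two give
\[
-\p_tv-\Delta v=ah^k,\qquad v(T)=b\,h(T)^k.
\]
Hence $\frac{d}{dt}\int vh=\int(\p_tv+\Delta v)h=-\int ah^{k+1}$. Integrating over $[0,T]$ yields \eqref{limit}.
\end{proof}

\subsection{Separation of the two costs}

\begin{lem}\label{l:shift}
Let $r\geq2$ be an integer and let $a,b\in C(\T)$ be real valued. If
\begin{equation}\label{orth}
\int_0^T\!\!\int a\,h(t)^r\,dt+\int b\,h(T)^r=0\qquad\text{for every }f\in E_+,
\end{equation}
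then $a=b=0$.
\end{lem}

\begin{proof}
Fix $f\in E_+$. The functions $I(t)=\int a\,h(t)^r$ and $J(t)=\int b\,h(t)^r$ are $C^1$ on $[0,\infty)$. By (P1), we may use $h(s)$ in place of $f$ in \eqref{orth}, so that
\begin{equation}\label{shift}
\int_s^{s+T}I(t)\,dt+J(s+T)=0\qquad\text{for all }s\geq0.
\end{equation}
Differentiating at $s=0$ gives $I(0)=I(T)+J'(T)$, where $J'(T)=r\int b\,h(T)^{r-1}\p_th(T)$. By (P2), there is therefore a constant $C$ such that
\begin{equation}\label{key}
\Big|\int af^r\Big|\leq C\Big(\int f\Big)^r\qquad\text{for every }f\in E_+.
\end{equation}
The only continuous function $a$ with this property is $0$. Otherwise, after a change of sign, $a\geq c>0$ on some open set. For a nonzero $f\in E_+$ supported in a ball $D$ inside that set, \eqref{key} and H\"older's inequality give
\[
c\int f^r\leq C\Big(\int f\Big)^r\leq C|D|^{r-1}\int f^r,
\]
which is false when the volume $|D|$ is small. Thus $a=0$.

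Now \eqref{shift} says that $J=0$ on $[T,\infty)$. By (P3), $J$ is analytic on $(0,\infty)$, so it vanishes there, and $\int bf^r=J(0)=0$ by continuity. As $f$ was arbitrary, $b$ also has property \eqref{key}. Hence $b=0$.
\end{proof}

\subsection{Simultaneous recovery}

\begin{proof}[Proof of Theorem \ref{t:main}]
Suppose that $(F_1,G_1)\neq(F_2,G_2)$. Both differences are entire in $z$, independent of $t$, and zero at $z=0$. So \eqref{lead} holds for some $k\geq1$ and some $(a,b)\neq(0,0)$. For each $f\in E_+$, we have $\eps f\in\mathcal D_\delta$ once $\eps>0$ is small, and hence the limit in \eqref{limit} is zero. Lemma~\ref{l:shift} with $r=k+1$ gives $a=b=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lmz}]
In both cases $F_1-F_2$ is independent of $t$. Since $\mathcal M_{F,G}$ determines $\mathcal W_{F,G}$, Theorem~\ref{t:main} applies.
\end{proof}

\section{Inverse Problems with General Lagrangians}\label{s:gen}

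We now allow the Hamiltonians of \cite[Section~6]{LMZ}.

\begin{defi}
We write $H\in\mathcal I$ if $p\mapsto H(\cdot,p)$ is entire on $\mathbb C^n$ with values in the complexification of $E$, has real Taylor coefficients, and vanishes at $p=0$.
\end{defi}

\begin{thm}\label{t:gen}
Theorems \ref{t:lmz} and \ref{t:main} hold for the system \eqref{mfg} with any fixed $H\in\mathcal I$.
\end{thm}

The special cases $G_1=G_2$ and $F_1=F_2$ contain Theorems~6.1 and~6.2 of \cite{LMZ}.

\begin{proof}
Put $A=\nabla_pH(\cdot,0)\in E^n$, and consider the mutually adjoint operators
\[
Lv=\Delta v-A\cdot\nabla v,\qquad L^*\mu=\Delta\mu+\dv(A\mu).
\]
Their coefficients are H\"older continuous and independent of time. In \eqref{Phi}, replace $\frac12|\nabla u|^2$ by $H(x,\nabla u)$, and replace $\dv(m\nabla u)$ by
\[
\dv\big(m\nabla_pH(x,\nabla u)\big)=\nabla m\cdot\nabla_pH+m\sum_iH_{x_ip_i}+m\sum_{i,j}H_{p_ip_j}\,\p_{x_i}\p_{x_j}u .
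\]
Here $H$ and its displayed derivatives are entire series with coefficients in $Y$, evaluated at $\nabla u\in Y^n$. So $\Phi$ is still $C^1$, with $\Phi(0)=0$. Its derivative at $0$ is \eqref{dPhi} with $Lv$ and $L^*\mu$ in place of $\Delta v$ and $\Delta\mu$. This is invertible by Lemma~\ref{l:sch}, and Proposition~\ref{p:wp} follows as before.

Let $h$ now solve $\p_th=L^*h$ with $h(0)=f$. In the proof of Lemma~\ref{l:compare}, the equation for $v$ becomes $-\p_tv-Lv=ah^k$. We still have
\[
\frac{d}{dt}\int vh=\int(\p_tv+Lv)h=-\int ah^{k+1},
\]
so \eqref{limit} holds.

It remains to check (P1)--(P3), on which Lemma~\ref{l:shift} rests. Property (P1) follows from Lemma~\ref{l:sch} and the maximum principle. For the other two, we use two classical facts about the Laplacian on $\mathbb R^n$ perturbed by lower-order terms with bounded, uniformly H\"older continuous, time-independent coefficients. First, $h(x,t)=\int_{\mathbb R^n}K(x,x',t)f(x')\,dx'$, where the fundamental solution satisfies
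\[
|K(x,x',t)|+t\,|\p_tK(x,x',t)|\leq Ct^{-n/2}e^{-c|x-x'|^2/t},\qquad 0<t\leq T;
\]
see \cite[Chapter~IV, \S\S13--14]{LSU}. Summing this bound at $t=T$ over the period cells gives (P2). Second, such an operator generates an analytic semigroup on the bounded uniformly continuous functions \cite[Section~3.1]{Lun}, which gives (P3).

Both lemmas of Section~\ref{s:proof} therefore hold for $H$, and the two theorems follow from them exactly as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic Theory of Mean Field Games with Applications I, II}, Springer, 2018.

\bibitem{CFLNO} Y. T. Chow, S. W. Fung, S. Liu, L. Nurbekyan and S. Osher, A numerical algorithm for inverse problem from partial boundary measurement arising from mean field game problem, \emph{Inverse Problems} \textbf{39} (2023), 014001.

\bibitem{DLOY} L. Ding, W. Li, S. Osher and W. Yin, A mean field game inverse problem, \emph{J. Sci. Comput.} \textbf{92} (2022), article 7.

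\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, \emph{Commun. Inf. Syst.} \textbf{6} (2006), 221--251.

\bibitem{IY} O. Imanuvilov and M. Yamamoto, Inverse parabolic problems by Carleman estimates with data taken initial or final time moment of observation, arXiv:2211.11930.

\bibitem{KMV} R. Killip, J. Murphy and M. Visan, The scattering map determines the nonlinearity, arXiv:2207.02414.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math. Monogr. 23, Amer. Math. Soc., 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} \textbf{2} (2007), 229--260.

\bibitem{LLLS} M. Lassas, T. Liimatainen, Y.-H. Lin and M. Salo, Inverse problems for elliptic equations with power type nonlinearities, arXiv:1903.12562.

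\bibitem{LLZ} H. Liu, C. W. K. Lo and S. Zhang, \emph{Inverse Problems for Mean Field Games}, monograph, arXiv:2503.14914.

\bibitem{LMZ} H. Liu, C. Mou and S. Zhang, Inverse problems for mean field games, \emph{Inverse Problems} \textbf{39} (2023), 085003. Numbering follows arXiv:2205.11350.

\bibitem{LZ} H. Liu and S. Zhang, Simultaneously recovering running cost and Hamiltonian in mean field games system, arXiv:2303.13096.

\bibitem{Lun} A. Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}, Birkh\"auser, 1995.

\bibitem{Ren} K. Ren, An excursion into inverse problems for nonlinear PDEs, arXiv:2612.44036.

\bibitem{RSW} K. Ren, N. Soedjak and K. Wang, Unique determination of cost functions in a multipopulation mean field game model, arXiv:2312.01622.

\bibitem{RSWZ} K. Ren, N. Soedjak, K. Wang and H. Zhai, Reconstructing a state-independent cost function in a mean-field game model, arXiv:2402.09297.

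\end{thebibliography}

\end{document}
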